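\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\rr}{\mathbb R}
\newcommand{\M}{\mathscr M}
\newcommand{\Mc}{\mathscr M^{\mathrm c}}
\newcommand{\e}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\title{Projection in high dimensions via score-based diffusions\\ with inexact drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
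Christensen, Kallsen, Strauch and Trottner showed that the time reversal of a killed Brownian motion, started at an observation $y\in\rr^d$, ends at an almost nearest point of the data support, except with a probability that is exponentially small in $d$. Their bound requires the exact drift. We prove that exponential concentration persists when the drift has any relative error $\eta<1/2$, for every data distribution. The radius in their bound is multiplied by an explicit dimension-free factor, and the failure probability is raised to a power that can be arbitrarily close to $1-2\eta$. Neither the threshold nor this power can be improved. In high dimensions, the optimal factor is $1+(1+o(1))\,\eta^2\log(1/\eta)$ as $\eta\to0$. We also obtain an explicit stopping threshold and, under a lower mass bound, exponential concentration for an Euler scheme with $O(d)$ steps.
\end{abstract}

\section{Introduction}
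Suppose that clean signals follow a law $\alpha$ on $\rr^d$, $d\ge3$, with support $\M$. If nothing is known about the noise in an observation $y\notin\M$, one may denoise it by looking for a nearest point of $\M$. Christensen, Kallsen, Strauch and Trottner \cite{CKST} proposed to do so with a diffusion model. For $\sigma>0$, put
\[
G(u)=\int_0^\infty(2\pi t)^{-d/2}\e^{-u^2/(2t)-t/\sigma^2}\,dt,\qquad
h(z)=\int G(|x-z|)\,\alpha(dx),\qquad b=\nabla\log h,
\]
and run
\begin{equation}\label{e:Y}
dY_s=b(Y_s)\,ds+dW_s,\qquad Y_0=y,
\end{equation}
until the time $\zeta$ at which it reaches $\M$. Their main theorem \cite[Theorem 3.1]{CKST} says that, if $\M$ is polar for Brownian motion and $\alpha(B(y,r))>\varepsilon$, then
\begin{equation}\label{e:old}
\PP\bigl(Y_\zeta\in\M\cap B(y,(1+\delta)r)\bigr)\ge1-\frac1\varepsilon(1+\delta)^{2-d}.
\end{equation}

The drift $b$ has to be learned, however, and the equation has to be discretised. For an estimated drift, \cite[Theorem 3.5]{CKST} recovers \eqref{e:old} in the limit of vanishing error, in fixed dimension and for estimators that are uniformly Lipschitz away from $\M$. The proof uses Gr\"onwall's inequality and needs an error that is exponentially small in the squared Lipschitz constant. This leaves open whether a drift of fixed accuracy still benefits from high dimension.

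\smallskip
\noindent\textbf{Contribution of this paper}\quad
We show that it does, and we determine the price of the error. Consider
\begin{equation}\label{e:Z}
dZ_s=\bigl(b(Z_s)+\xi_s\bigr)\,ds+dW_s,\qquad Z_0=y,
\end{equation}
where the error $\xi$ may depend on the whole past. We write $\|f\|_s^2=\int_0^s|f_u|^2\,du$ and abbreviate $\|b(Z)\|_s$ to $\|b\|_s$.

\begin{assumption}\label{a:err}
There are $\eta\in[0,1/2)$ and $\gamma\ge0$ such that, almost surely,
\[
\|\xi\|_s^2\le\eta^2\|b\|_s^2+\gamma^2\qquad\text{for all }s<\zeta.
\]
\end{assumption}

This covers every measurable drift $\widetilde b$ with $|\widetilde b-b|\le\eta|b|$. The following is the case $\gamma=0$ of our main result, Theorem~\ref{t:main}.

\begin{theorem*}
Let $\alpha$ be any probability measure with $\alpha(B(y,r))\ge\varepsilon$, and let $0<\chi<1-2\eta$. Then $Z$ reaches $\M$ in finite time, and for every $\delta>0$,
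\[
\PP\bigl(Z_\zeta\in\M\cap B(y,\Lambda(1+\delta)r)\bigr)\ge1-\Bigl(\frac1\varepsilon(1+\delta)^{2-d}\Bigr)^{\chi},
\]
where $\Lambda=(1+\beta)^{1+\beta}\beta^{-\beta}$ and $\beta=\eta^2/(1-2\eta-\chi)$.
\end{theorem*}

For $\eta=0$ we have $\Lambda=1$, and letting $\chi\uparrow1$ gives \eqref{e:old}. For a $5\%$ error and $\chi=0.4$ we have $\Lambda<1.033$ in every dimension. The theorem fails at $\eta=1/2$ and for $\chi>1-2\eta$ (Example~\ref{ex:radial}). The smallest possible inflation of the radius in high dimensions is $1+(1+o(1))\eta^2\log(1/\eta)$, including the leading constant (Theorem~\ref{t:sharp}).

We then turn to the algorithm as it is implemented. We give an explicit threshold for the stopping rule of \cite{CKST}, remove the Lipschitz hypothesis from \cite[Theorem 3.5]{CKST}, and treat the time discretisation, which is left aside in \cite[Remark 2.9]{CKST}. All results take the accuracy of the drift as given. We do not prove that a particular training procedure attains it, and Assumption~\ref{a:err} is stronger than a bound on the mean training loss.

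The proof has two ingredients. The first compares rare events for $Z$ with rare events for $Y$, at the cost of a weight $h(Y)^\beta$. This weight may blow up at $\M$, so the comparison cannot be applied at the terminal time. The second ingredient is a chain of shrinking balls. It shows that a path which travels too far must already have done something improbable at a time when the weight was still moderate.

\smallskip
\noindent\textbf{Related work}\quad
The random-horizon model comes from \cite{CKSTbeyond,CKST}. Apart from these papers, the closest work is by Alieva, Iyer, Novikov and Ryzhik \cite{AINR}. For the standard fixed-horizon model and data with a non-degenerate density on a compact $C^2$ manifold, they prove that the reverse diffusion converges to the manifold if the relative score error $\eta$ is below $1/2$. Their Lyapunov function is a negative power of the noised density, with exponent at most $1-2\eta$. Thus the pointwise error model and the numbers $1/2$ and $1-2\eta$ already occur there. They also treat coarse time grids. Their theorems bound the distance to the support. Our subject is \emph{which} point of the support is reached, and how its distance from $y$ compares with the optimal one.

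Robustness of the support is also studied in \cite{Pid,CdC,LSHH,Liao}. Permenter and Yuan \cite{PY} analyse DDIM under the hypothesis that the denoiser is a projection up to a relative error. Approximation and learning of the projection in a tubular neighbourhood of a smooth manifold are treated in \cite{Kha,SHH,CS}. Distributional guarantees for samplers with a time-independent score appear in \cite{KPCS,BT}. A bound in total variation cannot give our result, since the laws of $Z_\zeta$ and $Y_\zeta$ may be asymptotically singular (Remark~\ref{r:singular}).

Transferring rare-event bounds by Girsanov's theorem and H\"older's inequality is a known technique, see \cite{ATW,ACD}. Following a path through successive balls is familiar from the walk on spheres \cite{Mul}.

\smallskip
\noindent\textbf{Structure of the paper}\quad
Section~\ref{s:model} sets up the perturbed model and proves the comparison inequality. Section~\ref{s:main} contains the main theorem, Section~\ref{s:price} the optimality results and Section~\ref{s:alg} the analysis of the algorithm. Two estimates for the kernel $G$ are proved in the appendix.

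\section{The killed diffusion model with inexact drift}\label{s:model}
Set $\nu=(d-2)/2$ and $\kappa=\sqrt2/\sigma$. Balls are closed, and $\M_a=\{z:\dist(z,\M)\le a\}$. We do not assume that $\M$ is polar unless we say so. On $\Mc$, the function $h$ is smooth and positive and solves $\frac12\Delta h=\sigma^{-2}h$. Lemma~\ref{l:kernel} gives
\begin{equation}\label{e:ratio}
(v/u)^{d-2}\le G(u)/G(v)\le(v/u)^{d-2}\e^{\kappa v},\qquad 0<u\le v.
\end{equation}
Since $G$ is decreasing,
\begin{equation}\label{e:h}
\alpha(B(z,u))\,G(u)\le h(z)\le G(\dist(z,\M)).
\end{equation}

A \emph{perturbed process} is a continuous adapted $\Mc$-valued process $Z$ that satisfies \eqref{e:Z} on a stochastic interval $[0,\zeta)$. Here $\xi$ is progressively measurable with $\|\xi\|_s<\infty$ for $s<\zeta$. The lifetime is maximal: if $\zeta<\infty$, the path is not contained in a compact subset of $\Mc$. The stopping times
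\[
T_l=l\wedge\inf\{s:\ |Z_s-y|\ge l\ \text{ or }\ Z_s\in\M_{1/l}\ \text{ or }\ \|\xi\|_s\ge l\}
\]
then satisfy $T_l<\zeta$ and $T_l\uparrow\zeta$. For $H_s=h(Z_s)/h(y)$, It\^o's formula yields
\begin{equation}\label{e:ito}
\log H_s=\int_0^sb(Z_u)\cdot dW_u+\frac12\|b\|_s^2+\int_0^sb(Z_u)\cdot\xi_u\,du+\frac s{\sigma^2},\qquad s<\zeta.
\end{equation}

As $b$ is locally Lipschitz on $\Mc$, equation \eqref{e:Y} has a pathwise unique maximal solution $Y$, which is strong Markov. We write $\PP_z$ for its law when started at $z\in\Mc$. We can \emph{switch off} the error of a perturbed process at a stopping time by continuing with \eqref{e:Y} from then on.

A \emph{stopping rule} is a stopping time on path space. We use the same letter for it, and for the lifetime, along different processes. Let $X$ be a Brownian motion started at $z$, with hitting time $\tau_\M$ of $\M$. Before $\tau_\M$, the process $\e^{-s/\sigma^2}h(X_s)/h(z)$ is the stochastic exponential of $\int b(X)\cdot dX$. Girsanov's theorem and localisation therefore give the $h$-transform formula
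\begin{equation}\label{e:htr}
\E_z\bigl(F(Y);\,\tau<\zeta\bigr)=\frac1{h(z)}\int\E\bigl(F(X)\,G^x_\tau;\ \tau<\tau_\M\bigr)\,\alpha(dx),
\qquad G^x_s=\e^{-s/\sigma^2}G(|X_s-x|),
\end{equation}
for every stopping rule $\tau$ and every functional $F\ge0$ of the path up to $\tau$. For $x\ne z$, the process $G^x$ is a nonnegative local martingale and hence a supermartingale.

\begin{lemma}[Exit bounds for the exact process]\label{l:exit}
Let $z\in\Mc$, and let $\tau_R$ be the first time at distance $R$ from $z$. For $R,T>0$,
\[
\PP_z(\tau_R<\zeta)\le\frac{G(R)}{h(z)},\qquad
\PP_z(T<\zeta)\le\frac{\overline G(T)}{h(z)},\qquad\text{where }\overline G(T)=\frac{T^{-\nu}}{\nu(2\pi)^{d/2}}.
\]
\end{lemma}

\begin{proof}
By \eqref{e:htr}, the first bound follows from $\E G^x_{\tau_R}\le G(R)$ for all $x\neq z$. For $|x-z|\ge R$, this is the supermartingale property. Let $u=|x-z|<R$ and $c_u=\E\e^{-\tau_u/\sigma^2}$. Let $m$ be the mean of $G(|v-w|)$ for independent uniform points $v,w$ on the spheres of radii $u,R$ around $z$. By rotation invariance, for any $w$ on the larger sphere,
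\[
\E G^x_{\tau_R}=c_Rm\le c_um=\E G^w_{\tau_u}\le G(R).
\]
For the second bound, the semigroup property gives $\E G^x_T\le\int_T^\infty(2\pi t)^{-d/2}dt=\overline G(T)$.
\end{proof}

Given $\eta,\gamma$ as in Assumption~\ref{a:err} and $\chi\in(0,1-2\eta)$, we use the constants
\begin{equation}\label{e:const}
\beta=\frac{\eta^2}{1-2\eta-\chi},\quad
\theta=\frac\chi{1+\beta},\quad
\Lambda=\frac{(1+\beta)^{1+\beta}}{\beta^\beta},\quad
C_\gamma=\exp\Bigl(\frac{\chi\gamma^2}{2(1-\eta-\chi)}\Bigr),
\end{equation}
with $0^0=1$.

\begin{theorem}[Comparison with the exact process]\label{t:comp}
Let Assumption~\ref{a:err} hold. Let $\tau$ be a stopping rule and $F\subset\{\tau<\zeta\}$ a set of paths that is determined by time $\tau$. Then
\[
\PP(Z\in F)\le C_\gamma\Bigl(\E_y\bigl[(h(Y_\tau)/h(y))^\beta;\ Y\in F\bigr]\Bigr)^\theta.
\]
\end{theorem}

\begin{proof}
\textit{Step 1:}
Let $D_s=\exp(-\int_0^s\xi\cdot dW-\frac12\|\xi\|_s^2)$. By Novikov's condition, $D_{T_l}\cdot\PP$ is a probability measure under which $W+\int_0^{\cdot\wedge T_l}\xi_u\,du$ is a Brownian motion. Up to $T_l$, the process $Z$ agrees with the solution of \eqref{e:Y} driven by this Brownian motion. Restricting to $\{\tau<T_l\}$ and letting $l\to\infty$, we obtain
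\begin{equation}\label{e:first}
\E\bigl[D_\tau H_\tau^\beta;\ Z\in F\bigr]\le\E_y\bigl[(h(Y_\tau)/h(y))^\beta;\ Y\in F\bigr].
\end{equation}

\textit{Step 2:}
Put $c=\theta/(1-\theta)$, and let $\mathscr E$ be the stochastic exponential of $c\int(\xi-\beta b(Z))\cdot dW$. Using \eqref{e:ito} and dropping the term $-c\beta s/\sigma^2$ gives
\[
(D_sH_s^\beta)^{-c}\le\mathscr E_s\,\e^{cQ_s/2},\qquad
Q_s=(1+c)\|\xi-\beta b(Z)\|_s^2-\beta(1+\beta)\|b\|_s^2.
\]
Suppose that $\eta>0$. Since $\chi=1-2\eta-\eta^2/\beta$, we have
\[
1+c=\frac1{1-\theta}=\frac{\beta(1+\beta)}{(\eta+\beta)^2},\qquad
c\Bigl(1+\frac\beta\eta\Bigr)=\frac\chi{1-\eta-\chi}.
\]
The Cauchy--Schwarz inequality and Assumption~\ref{a:err} imply
\[
\|\xi-\beta b(Z)\|_s^2\le(\eta+\beta)\Bigl(\frac{\|\xi\|_s^2}\eta+\beta\|b\|_s^2\Bigr)
\le(\eta+\beta)^2\|b\|_s^2+\Bigl(1+\frac\beta\eta\Bigr)\gamma^2.
\]
Hence $Q_s\le(1+c)(1+\beta/\eta)\gamma^2$, that is, $\e^{cQ_s/2}\le C_\gamma^{1/(1-\theta)}$. If $\eta=0$, then $\beta=0$, $c=\chi/(1-\chi)$ and $Q_s\le(1+c)\gamma^2$, with the same conclusion. Localisation gives $\E[\mathscr E_\tau;\tau<\zeta]\le1$, so
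\begin{equation}\label{e:second}
\E\bigl[(D_\tau H_\tau^\beta)^{-c};\ \tau<\zeta\bigr]^{1-\theta}\le C_\gamma.
\end{equation}

\textit{Step 3:}
On $\{Z\in F\}$, write $1=(D_\tau H_\tau^\beta)^\theta\bigl((D_\tau H_\tau^\beta)^{-c}\bigr)^{1-\theta}$. H\"older's inequality, \eqref{e:first} and \eqref{e:second} give the claim.
\end{proof}

\section{Concentration in high dimensions}
\subsection{Convergence to approximate nearest neighbours in $\M$}\label{s:main}
Our main result controls the entire trajectory and its duration.

\begin{theorem}[Robust concentration near the projection]\label{t:main}
Let Assumption~\ref{a:err} hold, let $\chi\in(0,1-2\eta)$, and suppose that $\alpha(B(y,r))\ge\varepsilon>0$. Almost surely, $\zeta$ is finite and $Z_\zeta=\lim_{s\uparrow\zeta}Z_s$ exists and lies in $\M$. For all $\delta,T>0$, with the constants \eqref{e:const},
\begin{align}
\PP\Bigl(\sup_{s\le\zeta}|Z_s-y|>\Lambda(1+\delta)r\Bigr)&\le C_\gamma\Bigl(\frac1\varepsilon(1+\delta)^{2-d}\Bigr)^\chi,\label{e:main}\\
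\PP(\zeta>\Lambda T)&\le C_\gamma\biggl(\frac{\e^{\kappa r}}\varepsilon\Bigl(\frac{\e\,r^2}{(d-2)T}\Bigr)^{\nu}\biggr)^\chi.\label{e:time}
\end{align}
\end{theorem}

\begin{remark}
The bound \eqref{e:main} does not depend on $\sigma$. It remains exponentially small when the additive error $\gamma$ is a small multiple of $\sqrt{d\log(1+\delta)}$. In the imaging example of \cite[Section 3.2]{CKST}, the mass $\varepsilon$ does not depend on the resolution $d$. One fixed relative accuracy therefore suffices at all resolutions.
\end{remark}

\begin{remark}[Distance to the projection]
Let $p$ be a nearest point of $\M$ to $y$, and suppose that it is also a nearest point to $p+2(y-p)$. Expanding $|x-p-2(y-p)|^2\ge4|y-p|^2$ gives
\[
|x-p|^2\le2\bigl(|x-y|^2-|p-y|^2\bigr),\qquad x\in\M.
\]
In this case, \eqref{e:main} also bounds $|Z_\zeta-p|$.
\end{remark}

The proof rests on the following lemma, which we state for an arbitrary starting time.

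\begin{lemma}[Chain of balls]\label{l:chain}
Let Assumption~\ref{a:err} hold. For every stopping rule $S$ and all $h_0,R>0$,
\begin{equation}\label{e:chain}
\PP\Bigl(S<\zeta,\ h(Z_S)\ge h_0,\ \sup_{S\le s<\zeta}|Z_s-Z_S|>\Lambda R\Bigr)
\le C_\gamma\biggl(\Bigl(\frac{G(R)}{h(y)}\Bigr)^\beta\frac{G(R)}{h_0}\biggr)^\theta.
\end{equation}
Moreover, $\PP(\zeta>\Lambda T)\le C_\gamma(\overline G(T)/h(y))^\chi$ for all $T>0$.
\end{lemma}

\begin{proof}
For $\beta=0$, both claims follow directly from Theorem~\ref{t:comp}, Lemma~\ref{l:exit} and the strong Markov property. Let $\beta>0$.

\textit{Step 1:}
By Lemma~\ref{l:kernel}, there is $N>0$ with $G(uR)\le u^{-N}G(R)$ for all $u>0$. Put $t=\beta/(1+\beta)$, $w=t^{-N\beta}$ and
\[
R_j=t^{j-\beta}R\quad(j\ge0),\qquad h_j=t^{-Nj}G(R)\quad(j\ge1).
\]
Then
\begin{equation}\label{e:radii}
\sum_{j\ge0}R_j=\frac{t^{-\beta}R}{1-t}=\Lambda R,\qquad G(R_0)\le\frac{G(R)}w,\qquad G(R_j)\le\frac{h_j}w\quad(j\ge1).
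\end{equation}
For a path $\omega$, let $\tau_0=S$, and let $\tau_{j+1}$ be the first time after $\tau_j$ at distance $R_j$ from $\omega_{\tau_j}$. Define
\begin{align*}
A_j&=\{\tau_j<\zeta,\ h(\omega_{\tau_i})\ge h_i\text{ for }0\le i\le j\},&&j\ge0,\\
F_j&=A_{j-1}\cap\{\tau_j<\zeta,\ h(\omega_{\tau_j})<h_j\},&&j\ge1.
\end{align*}
The sets $F_j$ are disjoint. Suppose that $\omega\in A_0$ and $|\omega_s-\omega_S|>\Lambda R$ for some $s\in[S,\zeta)$. By \eqref{e:radii}, all $\tau_j$ are then smaller than $s$. Since $h(\omega)$ is bounded on $[0,s]$ and $h_j\to\infty$, the path lies in $F=\bigcup_jF_j$.

\textit{Step 2:}
Lemma~\ref{l:exit} and the strong Markov property of $Y$ give
\[
\PP_y(A_j)+\PP_y(F_j)\le\PP_y(A_{j-1})\,G(R_{j-1})/h_{j-1}.
\]
By \eqref{e:radii}, the right-hand side is at most $G(R)/(wh_0)$ for $j=1$ and at most $\PP_y(A_{j-1})/w$ for $j\ge2$. Multiplying by $w^j$ and telescoping yields
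\[
\sum_{j\ge1}w^j\,\PP_y(F_j)\le G(R)/h_0.
\]

\textit{Step 3:}
Let $\tau=\tau_j$ on $F_j$ and $\tau=\infty$ outside $F$. On $F_j$ we have $h(\omega_\tau)^\beta\le h_j^\beta=w^jG(R)^\beta$. By Step 2,
\[
\E_y\bigl[(h(Y_\tau)/h(y))^\beta;\ Y\in F\bigr]\le\Bigl(\frac{G(R)}{h(y)}\Bigr)^\beta\frac{G(R)}{h_0},
\]
and Theorem~\ref{t:comp} gives \eqref{e:chain}.

\textit{Step 4:}
For the last claim, replace $(G,R,N)$ by $(\overline G,T,\nu)$, so that \eqref{e:radii} still holds. Take $S=0$, $h_0=h(y)$ and $\tau_{j+1}=\tau_j+R_j$. A path with $\zeta>\Lambda T$ again lies in $F$. Steps 2 and 3 apply with the second bound of Lemma~\ref{l:exit}, and $(1+\beta)\theta=\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\textit{Step 1:}
Apply \eqref{e:chain} with $S=0$, $h_0=h(y)$ and $R=(1+\delta)r$. Its right-hand side becomes $C_\gamma(G(R)/h(y))^\chi$. By \eqref{e:ratio} and \eqref{e:h},
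\[
G(R)/h(y)\le G(R)/(\varepsilon G(r))\le\varepsilon^{-1}(1+\delta)^{2-d}.
\]
This proves \eqref{e:main} with the supremum over $s<\zeta$.

\textit{Step 2:}
As $u\to0$, we have $u^{d-2}G(u)\to(2\pi)^{-d/2}2^\nu\Gamma(\nu)$. So \eqref{e:ratio} implies
\[
G(r)\ge\e^{-\kappa r}(2\pi)^{-d/2}\Gamma(\nu)(2/r^2)^\nu.
\]
Together with $h(y)\ge\varepsilon G(r)$, $\Gamma(\nu+1)\ge(\nu/\e)^\nu$ and Lemma~\ref{l:chain}, this gives \eqref{e:time}. In particular, $\zeta<\infty$ almost surely.

\textit{Step 3:}
On $\{\|b\|_\zeta<\infty\}$, the drift in \eqref{e:Z} is integrable over $[0,\zeta)$, so $Z$ converges. By \eqref{e:ito} and $\|\xi\|_s\le\eta\|b\|_s+\gamma$,
\begin{equation}\label{e:growth}
\log H_s\ge\int_0^sb(Z_u)\cdot dW_u+\Bigl(\frac12-\eta\Bigr)\|b\|_s^2-\gamma\|b\|_s.
\end{equation}
On $\{\|b\|_\zeta=\infty\}$, the stochastic integral is $o(\|b\|_s^2)$, so $h(Z_s)\to\infty$. Apply \eqref{e:chain} with $S=\inf\{s:h(Z_s)\ge h_0\}$ and let $h_0\to\infty$. Almost surely on this event, we get $\limsup_{s,s'\uparrow\zeta}|Z_s-Z_{s'}|\le2\Lambda R$. Since $R>0$ is arbitrary, $Z$ converges here as well. The limit lies in $\M$ by maximality of $\zeta$.
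\end{proof}

\subsection{The price of a relative error}\label{s:price}
We first show that the ranges of $\eta$ and $\chi$ cannot be enlarged, apart from the endpoint $\chi=1-2\eta$, about which we make no claim.

\begin{example}[Threshold and exponent]\label{ex:radial}
Let $\alpha$ be rotation invariant, $|y|=1$ and $\xi=-\eta b(Z)$. Then $h$ is radial, and $|Z|$ is a diffusion with scale density $u^{1-d}h(u)^{-2(1-\eta)}$. If $\alpha$ is the point mass at $0$ and $\eta=1/2$, this density is of order $1/u$ near $0$. Hence $Z$ never reaches $\M$.

Now let $\eta<1/2$. Let $\alpha$ put mass $1/2$ at $0$ and spread the rest uniformly over the sphere of radius $\rho>1$, so that we may take $r=1$ and $\varepsilon=1/2$. As $\sigma\uparrow\infty$, Newton's theorem shows that $h(u)$ increases to a multiple of $u^{2-d}+\rho^{2-d}$ on $(0,\rho)$. The scale function therefore converges to a multiple of $(u^{2-d}+\rho^{2-d})^{2\eta-1}$, and
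\[
\PP(|Z_\zeta|=\rho)\longrightarrow\Bigl(\frac2{1+\rho^{d-2}}\Bigr)^{1-2\eta}\ge\rho^{(2-d)(1-2\eta)}.
\]
Letting $\rho\to\infty$, we see that \eqref{e:main} fails for $\chi>1-2\eta$, whatever constants replace $\Lambda$ and $C_\gamma$, and even for the endpoint $Z_\zeta$ alone.
\end{example}

For fixed $\chi$, the factor in Theorem~\ref{t:main} satisfies $\Lambda-1\sim\frac2{1-\chi}\eta^2\log(1/\eta)$ as $\eta\to0$. The next theorem shows that this order is correct and that the best leading constant is $1$.

\begin{theorem}[Optimal inflation of the radius]\label{t:sharp}
Write $L=\log(1/\eta)$.
\begin{enumerate}
\item There are universal constants $\eta_0,C>0$ with the following property. Let Assumption~\ref{a:err} hold with $0<\eta\le\eta_0$ and $\gamma=0$. If $\alpha(B(y,r))\ge\varepsilon$ and $R=\varepsilon^{-1/(d-2)}r\le\sigma(d-2)$, then
\[
\PP\Bigl(\sup_{s\le\zeta}|Z_s-y|>\bigl(1+\eta^2L+C\eta^2\sqrt L\bigr)R\Bigr)\le5\,\e^{-\eta^3(d-2)/4}.
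\]
\item Let $\eta\in(0,1/2)$ and $\sigma>0$. There are a compactly supported law $\alpha$ on $\rr^2\subset\rr^d$, a point $y$ and $r>0$, all independent of $d$, with $\alpha(B(y,r))\ge1/3$, and there are locally Lipschitz drifts $\widetilde b=\widetilde b_d$ on $\Mc$ with $|\widetilde b-b|\le\eta|b|$, such that the process $Z$ with drift $\widetilde b$ satisfies
\[
\lim_{d\to\infty}\PP\Bigl(|Z_\zeta-y|>\bigl(1+\eta^2L-\eta^2/2\bigr)r\Bigr)=1.
\]
\end{enumerate}
\end{theorem}

For fixed $r,\varepsilon,\sigma$ and $d\to\infty$, we have $R\to r$, and the condition on $R$ eventually holds. So the two parts match to first order.

\begin{proof}[Proof of part 1]
The scaling $(z,s,\sigma)\mapsto(z/R,s/R^2,\sigma/R)$ preserves the model and Assumption~\ref{a:err}. We may thus take $R=1$. Then $\kappa\le3\nu$ and $h(y)\ge\varepsilon G(r)\ge G(1)$. Choose $\chi=\eta$, so that $\beta=\eta^2/(1-3\eta)$ and $\theta\ge\eta/2$ for small $\eta$. By \eqref{e:ratio},
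\begin{equation}\label{e:weight}
\bigl(G(\eta^k)/h(y)\bigr)^\beta\le\e^{\beta\nu(2kL+3)},\qquad k=1,2,3.
\end{equation}
Put $R_1=\e^{\beta(L+2)}$ and $\lambda=12\eta^2\sqrt L$. Let $\tau_1$ and $\tau_2$ be the first times at distance $R_1$ and $R_1+4\lambda$ from $y$. If $Z$ leaves the ball around $y$ of radius
\[
R_1+4\lambda+\Lambda\eta^2=1+\eta^2L+O(\eta^2\sqrt L),
\]
then one of the following events occurs:
\begin{align*}
F_1&=\{\tau_1<\zeta,\ h(Z_{\tau_1})<G(\eta)\},\\
F_2&=\{\tau_2<\zeta,\ h(Z_{\tau_1})\ge G(\eta),\ h(Z_{\tau_2})<G(\eta^3)\},\\
F_3&=\Bigl\{\tau_2<\zeta,\ h(Z_{\tau_2})\ge G(\eta^3),\ \sup_{\tau_2\le s<\zeta}|Z_s-Z_{\tau_2}|>\Lambda\eta^2\Bigr\}.
\end{align*}
We bound $F_1$ by Theorem~\ref{t:comp} and Lemma~\ref{l:exit}, $F_2$ by Theorem~\ref{t:comp} and Lemma~\ref{l:spheres} with $a=\eta$, and $F_3$ by Lemma~\ref{l:chain}. With \eqref{e:weight}, this gives
\begin{align*}
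\PP(F_1)^{1/\theta}&\le\e^{\beta\nu(2L+3)}R_1^{-2\nu}=\e^{-\beta\nu},\\
\PP(F_2)^{1/\theta}&\le\e^{\beta\nu(6L+3)}\bigl(2\cdot4^{-\nu}+\e^{-\nu\eta^2(9L-84\sqrt L)}\bigr),\\
\PP(F_3)^{1/\theta}&\le\e^{\beta\nu(4L+3)}\e^{-2\nu L}.
\end{align*}
For $\eta$ below a universal constant, the right-hand sides are at most $\e^{-\eta^2\nu}$, $3\e^{-\eta^2\nu}$ and $\e^{-\eta^2\nu}$. The claim follows.
\end{proof}

\begin{proof}[Proof of part 2]
We construct a curve such that the drift towards a more distant point of $\M$ is an admissible perturbation of $b$ along its own typical paths. All $o(1)$ terms refer to $d\to\infty$ and are uniform in $z$.

\textit{Step 1:}
Fix $0<\eta_1<\eta_2<\eta$. For $u\in I=[\eta_1^2,\eta_1]$, put
\[
\varphi(u)=\eta_1^2\log(u/\eta_1^2)\in[0,u],\qquad x(u)=\bigl(\varphi(u),\sqrt{u^2-\varphi(u)^2}\bigr).
\]
Let $\alpha$ be the equal mixture of the point masses at $0$ and at $x(\eta_1)$ and of the image under $x$ of the uniform law on $I$. Let $y=(1,0)$ and $r=|y-x(\eta_1)|$. Then $r^2=1-\eta_1^2(2\log(1/\eta_1)-1)<1$. Since $(1-v)^{-1/2}>1+v/2$ on $(0,1)$, we can choose $\eta_1$ so close to $\eta$ that
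\[
1/r>1+\eta^2L-\eta^2/2.
\]
It suffices to construct $\widetilde b$ with $\PP(Z_\zeta=0)\to1$.

Let $b^0(z)=\nabla\log G(|z|)$ be the exact drift for the point mass at $0$, and let $Y^0$ be the corresponding process started at $y$. It ends at $0$ by Theorem~\ref{t:main}. For $d\ge4$, the plane is polar, so by \eqref{e:htr} the process $Y^0$ avoids $\M$ before its lifetime. Define $\widetilde b(z)$ as the point of the ball $B(b(z),\eta|b(z)|)$ nearest to $b^0(z)$. This drift is locally Lipschitz on $\Mc$. By pathwise uniqueness, $Z=Y^0$ on the event that
\begin{equation}\label{e:goal}
|b^0-b|\le\eta|b|\quad\text{along the whole path of }Y^0.
\end{equation}

\textit{Step 2:}
Fix $\lambda\in(0,1/2]$. We claim that, with probability tending to one, $Y^0$ stays in
\[
\mathscr T=\bigl\{z\in\Mc:\ |z|\le2,\ \bigl|z_1-|z|^2\bigr|\le\lambda,\ |z_2|\le\lambda\bigr\}.
\]
By \eqref{e:htr} for the point mass, $Y^0$ leaves $B(0,2)$ with probability at most $G(2)/G(1)\le2^{2-d}$. Let $x'$ be one of the four points $(\pm\lambda,0)$, $(0,\pm\lambda)$. By \eqref{e:htr} and optional stopping for $G^{x'}$, with probability at least $1-1/d$ every point $z$ of the path satisfies
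\[
G(|z-x'|)/G(|z|)\le d\,G(|y-x'|)/G(1).
\]
For $|z|\le2$, this and \eqref{e:ratio} imply $|z|\,|y-x'|\le(d\,\e^{6\kappa})^{1/(d-2)}|z-x'|$. Squaring gives
\[
2(z-|z|^2y)\cdot x'\le\lambda^2+o(1).
\]
The four choices of $x'$ prove the claim.

\textit{Step 3:}
Call $x\in\M$ \emph{bad} for $z$ if $|x|>\eta_2|z|$. For $z\in\mathscr T$ and $\rho=|z|$,
\[
\bigl||x(u)-z|^2-\rho^2-f_\rho(u)\bigr|\le2\lambda,\qquad f_\rho(u)=u^2-2\rho^2\varphi(u).
\]
We have $f_\rho'(u)=2(u^2-\eta_1^2\rho^2)/u$. Let $u\in I$ with $u\ge\eta_2\rho$. If $\rho\ge\eta_1$, then $\eta_1\rho\in I$ and $f_\rho(u)>f_\rho(\eta_1\rho)$. If $\rho<\eta_1$, then $f_\rho(u)\ge f_\rho(\eta_1^2)=\eta_1^4>0$. By compactness, there is $c>0$ such that
\[
f_\rho(u)\ge c+\min\bigl\{0,\min_If_\rho\bigr\}\qquad\text{for all }(\rho,u)\in[0,2]\times I\text{ with }u\ge\eta_2\rho.
\]
Choose $\lambda\le c/8$. Since $0\in\M$, every bad $x$ satisfies $|x-z|^2\ge\dist(z,\M)^2+c/2$. All distances involved are at most $3$, so $|x-z|\ge\dist(z,\M)+2c'$ with $c'=c/24$.

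The number $m=\inf_{x\in\M}\alpha(B(x,c'))$ is positive and independent of $d$. By \eqref{e:ratio}, the probability measure $\alpha_z(dx)=G(|x-z|)\alpha(dx)/h(z)$ gives the bad points mass at most
\[
\frac1m\Bigl(\frac{\dist(z,\M)+c'}{\dist(z,\M)+2c'}\Bigr)^{d-2}=o(1).
\]

\textit{Step 4:}
Let $z\in\mathscr T$ and $v_x=(x-z)/|x-z|^2$. By Lemma~\ref{l:kernel},
\[
\Bigl|b(z)-(d-2)\int v_x\,\alpha_z(dx)\Bigr|\le\kappa,\qquad|b^0(z)-(d-2)v_0|\le\kappa.
\]
We have the identity $|v_x-v_0|=|v_x|\,|x|/|z|$. So if $x$ is not bad, $v_x$ lies in $\{v:|v-v_0|\le\eta_2|v|\}$. This set is a ball. It therefore contains the $\alpha_z$-average $\bar v$ of $v_x$ over the points that are not bad. In particular, $|\bar v|\ge|v_0|/(1+\eta_2)\ge1/3$. Bad points have $|v_x|\le1/(2c')$ and total mass $o(1)$. Hence
\[
\frac{b(z)}{d-2}=\bar v+o(|\bar v|),\qquad\frac{|b^0(z)-b(z)|}{d-2}\le(\eta_2+o(1))|\bar v|.
\]
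For large $d$, we conclude that $|b^0-b|\le\eta|b|$ on $\mathscr T$. By Step 2, the probability of \eqref{e:goal} tends to one.
\end{proof}

\begin{remark}\label{r:singular}
In this example, $\PP(Y_\zeta=0)\to0$ by \eqref{e:old}. So the total variation distance between the exact and the perturbed output tends to one, however small $\eta$ is.
\end{remark}

\subsection{Application to the implemented algorithm}\label{s:alg}
Since $\M$ is unknown, the algorithm of \cite{CKST} stops when the $L^2$-norm of the drift in use reaches a threshold $M$, that is, at
\[
\zeta_M=\zeta\wedge\inf\{s<\zeta:\ \|b(Z)+\xi\|_s\ge M\}.
\]

\begin{theorem}[Explicit stopping threshold]\label{t:stop}
In the setting of Theorem~\ref{t:main}, let $0<a<r$ and put
\[
\mu=\tfrac12-\eta,\qquad\ell=\log(1/\varepsilon)+(d-2)\log(r/a)+\kappa r.
\]
If $M\ge(7\gamma+3\sqrt\ell)/\mu$, then $Z_s\in\M_a$ for all $s\in[\zeta_M,\zeta]$ with probability at least $1-(a/r)^{(d-2)/3}$. In particular,
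\begin{equation}\label{e:stop}
\PP\bigl(Z_{\zeta_M}\notin\M_a\cap B(y,\Lambda(1+\delta)r)\bigr)\le C_\gamma\Bigl(\frac1\varepsilon(1+\delta)^{2-d}\Bigr)^\chi+\Bigl(\frac ar\Bigr)^{(d-2)/3}.
\end{equation}
If $\M$ is polar, then $\zeta_M<\zeta$ almost surely for every $M$, so the rule needs no knowledge of $\M$.
\end{theorem}

\begin{proof}
Put $m=3M/5$. For $\zeta_M\le s<\zeta$, we have $M\le(1+\eta)\|b\|_s+\gamma$. Since $\gamma\le\mu M/7\le M/14$, this gives $\|b\|_s\ge m$ and $\gamma\le\mu\|b\|_s/4$. By the maximal inequality for exponential supermartingales,
\[
\int_0^sb(Z_u)\cdot dW_u\ge-\frac\mu4\bigl(\|b\|_s^2+m^2\bigr)\qquad\text{for all }s<\zeta,
\]
except with probability $\e^{-\mu^2m^2/8}\le\e^{-\ell/3}\le(a/r)^{(d-2)/3}$. Outside the exceptional event, \eqref{e:growth} gives $\log H_s\ge\mu m^2/4\ge\ell$ on $[\zeta_M,\zeta)$. By \eqref{e:ratio} and \eqref{e:h}, it follows that $h(Z_s)\ge\e^\ell\varepsilon G(r)\ge G(a)$, and so $Z_s\in\M_a$. Combining this with Theorem~\ref{t:main} proves \eqref{e:stop}.

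Finally, follow $Z$ until $\zeta_M$ and continue without drift. The drift of this process has $L^2$-norm at most $M$. By Girsanov's theorem, the process almost surely avoids a given polar set. Since $Z_\zeta\in\M$, polarity of $\M$ forces $\zeta_M<\zeta$.
\end{proof}

The accuracy of the drift can also be measured along the exact process, as it is in \cite{CKST}.

\begin{corollary}[Errors along the exact process]\label{c:off}
Let $\widetilde b$ be measurable and locally bounded on $\Mc$, and let $\widetilde Y$ be a maximal weak solution of $d\widetilde Y_s=\widetilde b(\widetilde Y_s)ds+dW_s$ with $\widetilde Y_0=y$. Fix the parameters as in Theorem~\ref{t:stop}, with $\gamma>0$, but do not impose Assumption~\ref{a:err}. For a path $\omega$, put
\[
S=\inf\bigl\{s<\zeta:\ \|\widetilde b(\omega)\|_s\le M,\ \|(\widetilde b-b)(\omega)\|_s^2\ge\eta^2\|b(\omega)\|_s^2+\gamma^2\bigr\}.
\]
Then \eqref{e:stop} holds for $\widetilde Y$ with the additional term
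\[
C_\gamma\Bigl(\E_y\bigl[(h(Y_S)/h(y))^\beta;\ S<\zeta\bigr]\Bigr)^\theta
\]
on the right. Here an undefined $\widetilde Y_{\zeta_M}$ counts as a failure.
\end{corollary}

\begin{proof}
Let $Z$ be $\widetilde Y$ with the error switched off at $S\wedge\zeta_M$. It satisfies Assumption~\ref{a:err}. It agrees with $\widetilde Y$ up to $\zeta_M$ unless $S<\zeta$ along $Z$. Theorem~\ref{t:comp} bounds the probability of the latter event, and Theorem~\ref{t:stop} applies to $Z$.
\end{proof}

\begin{remark}[Removing the Lipschitz condition]
Let $\M$ be polar and $\eta=0$. The additional term is then $C_\gamma\PP_y(S<\zeta)^\chi$. On $\{S<\zeta\}$, we have $\|b(Y)\|_S\le M+\gamma$. By Theorem~\ref{t:stop}, $\|b(Y)\|_s$ reaches $M+\gamma+1$ strictly before $\zeta$. Therefore
\[
\PP_y(S<\zeta)\le p(a')+\PP_y\bigl(\|(\widetilde b-b)(Y)\one_{\{Y\notin\M_{a'}\}}\|_\zeta\ge\gamma\bigr),
\]
where $p(a')$ does not depend on $\widetilde b$ and tends to $0$ as $a'\to0$. The first hypothesis of \cite[Theorem 3.5]{CKST} says that the last probability tends to $0$ along the sequence of estimators, for all $a',\gamma>0$. For random estimators, condition on the training sample and use Jensen's inequality. Now choose $\chi$ close to $1$, then $\gamma$ and $a$ small, then $M$ large, $a'$ small and the sample size large. This gives the conclusion of that theorem, with local boundedness in place of its Lipschitz hypothesis.
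\end{remark}

Finally, we absorb the discretisation error into $\xi$. The learned drift need not be continuous. It must be accurate only on a bounded set away from $\M$, and an additive error of order $d/r$ is allowed.

\begin{theorem}[Euler scheme]\label{t:euler}
Fix $\eta\in[0,1/2)$, $\chi\in(0,1-2\eta)$, $a,\delta\in(0,1)$ and $A\ge1$. There are $a_0,c,C>0$, depending only on these five numbers, such that the following holds for all $d\ge3$. Suppose that $r\le\sigma(d-2)$, $y\notin\M_{ar}$,
\[
\alpha(B(y,r))\ge(1+\delta)^{-\nu},\qquad\alpha(B(x,ur))\ge(u/A)^\nu\quad(x\in\M,\ 0<u\le1),
\]
and that the measurable function $\widetilde b\colon\rr^d\to\rr^d$ satisfies
\[
|\widetilde b-b|\le\eta|b|+cd/r\qquad\text{on }U=B(y,\Lambda(1+\delta)r)\setminus\M_{a_0r}.
\]
With step size $t=cr^2/d^2$ and independent standard normal vectors $V_k$, let
\[
\widehat Y_0=y,\qquad\widehat Y_{k+1}=\widehat Y_k+t\,\widetilde b(\widehat Y_k)+\sqrt t\,V_{k+1},\qquad
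k^*=\min\Bigl\{k:\ t\sum_{i<k}|\widetilde b(\widehat Y_i)|^2\ge Cd\Bigr\}.
\]
Then, with probability at least $1-5\e^{-cd}$,
\[
k^*\le Cd/c\qquad\text{and}\qquad\widehat Y_{k^*}\in\M_{ar}\cap B(y,\Lambda(1+\delta)r).
\]
\end{theorem}

The lower mass bound allows intrinsic dimensions up to $(d-2)/2$. We do not claim that the number of steps is optimal.

\begin{proof}
By scaling, take $r=1$. Then $\kappa\le3\nu$ and $\sigma^{-2}\le d^2$. We choose $C$ first, then $a_0\le a/2$, and then $c\le1$. Put
\[
\Psi=d/a_0+2d,\qquad q=\Psi^2t=c(1/a_0+2)^2.
\]
We will take $c$ so small that $q\le1/4$. By Lemma~\ref{l:kernel}, $|b|\le\Psi$ and $|\widetilde b|\le2\Psi$ on $U$.

\textit{Step 1:}
Choose $\eta'\in(\eta,(1-\chi)/2)$ so close to $\eta$ that the corresponding factor $\Lambda'$ is smaller than $\Lambda(1+\delta)^{1/4}$. Put $\gamma^2=\frac12(1-\eta'-\chi)\nu\log(1+\delta)$. The constant $C_\gamma$ for $\eta'$ is then $(1+\delta)^{\chi\nu/4}$.

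Interpolate the scheme by $dZ_s=\widetilde b(Z_{[s]})ds+dW_s$, where $[s]=t\lfloor s/t\rfloor$. Thus $\xi_s=\widetilde b(Z_{[s]})-b(Z_s)$. Let $T$ be the first time at which $Z$ leaves the interior of $U$ or $\|\xi\|_s^2=\eta'^2\|b\|_s^2+\gamma^2$, and switch off the error at $T$. The resulting process, still denoted by $Z$, satisfies Assumption~\ref{a:err} with $(\eta',\gamma)$.

We apply Theorem~\ref{t:main} with $(1+\delta)^{3/4}$ in place of $1+\delta$, for which the right-hand side of \eqref{e:main} is $(1+\delta)^{-\chi\nu/4}$. We also apply \eqref{e:time} and Theorem~\ref{t:stop}. This yields $c_1>0$ and $C\ge C_1>0$, independent of $a_0$ and $c$, such that with $M^2=Cd$ and probability at least $1-3\e^{-c_1d}$,
\begin{equation}\label{e:good}
\sup_{s\le\zeta}|Z_s-y|<\Lambda(1+\delta),\qquad T<\zeta\le C_1/d,\qquad Z_s\in\M_a\ \text{ for }s\in[\zeta_M,\zeta].
\end{equation}

\textit{Step 2:}
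For $s\le T\wedge k^*t$, we have $\|b(Z)+\xi\|_s^2\le M^2+4q\le M^2+1$. Hence $\|b\|_s\le2(M+1+\gamma)$. With probability at least $1-\e^{-d}$, we also have $\int_0^sb(Z)\cdot dW\le\frac12\|b\|_s^2+d$ for all $s<\zeta$. On this event and \eqref{e:good}, formula \eqref{e:ito} gives
\[
H_s\le\e^{C_2d}\qquad\text{for }s\le T\wedge k^*t,
\]
with $C_2$ independent of $a_0$ and $c$. On the other hand, for $z\in\M_{a_0}$, \eqref{e:ratio} and \eqref{e:h} give
\[
\frac{h(z)}{h(y)}\ge\Bigl(\frac{a_0}A\Bigr)^\nu\frac{G(2a_0)}{G(a)}\ge\Bigl(\frac{a^2}{4Aa_0}\Bigr)^\nu.
\]
Since $d\le6\nu$, we can fix $a_0$ so that this exceeds $\e^{C_2d}$ for all $d$. Then $Z$ avoids $\M_{a_0}$ on $[0,T\wedge k^*t]$.

\textit{Step 3:}
At $|z|=u$, the Hessian of $G(|z|)$ has the eigenvalue $G'(u)/u$ with multiplicity $d-1$. Its remaining eigenvalue is $\kappa^2G(u)-(d-1)G'(u)/u$. For $u\ge a_0$, its Hilbert--Schmidt norm is therefore at most $3\Psi^2G(u)$. It follows that $\nabla b=\nabla^2h/h-bb^\top$ has Hilbert--Schmidt norm at most $4\Psi^2$ on $U$.

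Differentiating $\frac12\Delta\log h+\frac12|b|^2=\sigma^{-2}$ gives $\frac12\Delta b+(\nabla b)b=0$. By It\^o's formula,
\[
db(Z_s)=\nabla b(Z_s)(\xi_s\,ds+dW_s).
\]
Put $J_s=(b(Z_s)-b(Z_{[s]}))\one_{\{s<T\}}$. As $|\xi_s|\le3\Psi$,
\[
\E\bigl(|J_s|^2\mid\mathscr F_{[s]}\bigr)\le32\Psi^4t+2(12\Psi^3t)^2\le104\,q\Psi^2.
\]
The variables $I_k=(4q)^{-1}\int_{kt}^{(k+1)t}|J_s|^2ds$ take values in $[0,1]$, and $\E(I_k\mid\mathscr F_{kt})\le26q$. Hence $\E(\e^{I_k}\mid\mathscr F_{kt})\le\e^{52q}$. By Markov's inequality, with probability at least $1-\e^{-d}$,
\[
\int_0^{C_1/d}|J_s|^2ds\le4q\Bigl(52q\Bigl(\frac{C_1}{td}+1\Bigr)+d\Bigr)\le C_3cd,
\]
where $C_3$ depends on $a_0$ but not on $c$.

\textit{Step 4:}
We work on the intersection of the events of Steps 1--3. It has probability at least $1-5\e^{-cd}$ if $c\le c_1$. For $s<T$, we have $|\xi_s|\le\eta|b(Z_s)|+2|J_s|+cd$. By Young's inequality, there is $C_4=C_4(\eta,\eta')$ with
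\[
\|\xi\|_T^2\le\eta'^2\|b\|_T^2+C_4(C_3c+C_1c^2)d.
\]
For small $c$, the last term is less than $\gamma^2$. So $T$ is the exit time from the interior of $U$, and \eqref{e:good} forces $Z_T\in\M_{a_0}$. By Step 2, $k^*t<T$. Consequently $\widehat Y_{k^*}=Z_{k^*t}$ and $\zeta_M\le k^*t<\zeta$. Both claims now follow from \eqref{e:good}.
\end{proof}

\appendix
\section{Kernel estimates}
\begin{lemma}\label{l:kernel}
The function $\psi=-G'/G$ satisfies $(d-2)/u\le\psi(u)\le(d-2)/u+\kappa$. Moreover, $G(uR)\le u^{-R\psi(R)}G(R)$ for all $u,R>0$.
\end{lemma}

\begin{proof}
The kernel $G(u)$ is a constant multiple of $u^{-\nu}K_\nu(\kappa u)$, where $K_\nu$ is the modified Bessel function of the second kind. The recurrence relations \cite[\S10.29]{DLMF} give
\[
\psi(u)=\kappa\frac{K_{\nu+1}(\kappa u)}{K_\nu(\kappa u)}=\frac{2\nu}u+\kappa\frac{K_{\nu-1}(\kappa u)}{K_\nu(\kappa u)}.
\]
The last ratio lies in $(0,1]$, because $K_\nu(x)=\int_0^\infty\e^{-x\cosh v}\cosh(\nu v)\,dv$ and $|\nu-1|\le\nu$. Next,
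\[
G(\e^w)=(2\pi)^{-d/2}\int_\rr\exp\bigl(-\nu v-\tfrac12\e^{2w-v}-\e^v/\sigma^2\bigr)\,dv.
\]
The integrand is log-concave in $(v,w)$, and marginals of log-concave functions are log-concave \cite{Pre}. So $w\mapsto\log G(\e^w)$ lies below its tangent at $\log R$. This is the second claim.
\end{proof}

The last lemma says that, once the exact process is close to $\M$ in the sense that $h$ is large, its distance from $y$ is unlikely to grow much further.

\begin{lemma}\label{l:spheres}
Let $\kappa\le3\nu$, $R_1\ge1$ and $0<16a^2\le\lambda\le a\le1/10$. Let $\tau_1$ and $\tau_2$ be the first times at distance $R_1$ and $R_1+4\lambda$ from $y$. Then
\[
\PP_y\bigl(\tau_2<\zeta,\ h(Y_{\tau_1})\ge G(a)\bigr)\le2\cdot4^{-\nu}+\exp\Bigl(7\nu\lambda-\frac{\nu\lambda^2}{16a^2}\Bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{e:htr}, the probability is at most
\[
\frac1{h(y)}\int\E\bigl[G^x_{\tau_2};\ h(X_{\tau_1})\ge G(a)\bigr]\,\alpha(dx).
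\]
We fix $x$ and split the expectation into three parts, using optional stopping in each.

\textit{Step 1:}
The part where $|X_{\tau_1}-x|>2a$ is at most
\[
G(2a)\,\E\bigl[\e^{-\tau_1/\sigma^2};\ h(X_{\tau_1})\ge G(a)\bigr]\le\frac{G(2a)}{G(a)}\,h(y)\le4^{-\nu}h(y).
\]

\textit{Step 2:}
Where $|X_{\tau_1}-x|\le2a$ and $|X_{\tau_2}-x|>4a$, we have $G^x_{\tau_2}\le4^{-\nu}G^x_{\tau_1}$. This part is at most $4^{-\nu}G(|x-y|)$.

\textit{Step 3:}
In the remaining part, both $X_{\tau_1}$ and $X_{\tau_2}$ lie in $B(x,4a)$. We may thus assume that $|x-y|\ge3/5$. Put $v=(x-y)/|x-y|$.

If $|x-y|\ge R_1+2\lambda$, let $i=1$ and $x'=x-\lambda v$. In this case, $v\cdot(X_{\tau_1}-x)\le R_1-|x-y|\le-2\lambda$. Otherwise, let $i=2$ and $x'=x+\lambda v$. Squaring $|X_{\tau_2}-y|\ge|x-y|+2\lambda$ shows that, whenever $|X_{\tau_2}-x|\le4a$,
\[
v\cdot(X_{\tau_2}-x)\ge2\lambda-8a^2/|x-y|\ge\lambda.
\]
In both cases, on the event $F=\{|X_{\tau_i}-x|\le4a\}$,
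\[
|X_{\tau_i}-x'|^2\le|X_{\tau_i}-x|^2-\lambda^2\le|X_{\tau_i}-x|^2\bigl(1-\lambda^2/(16a^2)\bigr).
\]
By \eqref{e:ratio}, the third part is at most
\[
\E[G^x_{\tau_i};F]\le\e^{-\nu\lambda^2/(16a^2)}\,\E G^{x'}_{\tau_i}\le\e^{-\nu\lambda^2/(16a^2)}G(|x'-y|).
\]
Finally, $|x'-y|\ge1/2$ and $\psi\le7\nu$ on $[1/2,\infty)$, so $G(|x'-y|)\le\e^{7\nu\lambda}G(|x-y|)$. Integrating the three bounds with respect to $\alpha$ and dividing by $h(y)$ completes the proof.
\end{proof}

\end{document}
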